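# Sharp Rates for Stochastic Gradient Methods under Heavy-Tailed Noise and the Hölder Descent Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaman and Mukherjee (2026) prove the rate $O(T^{-s/(1+s)})$ for the squared gradient norm of nonconvex SGD, when the gradient is $s$-Hölder and the noise has a bounded moment of order $\alpha\ge 1+s$. They ask for lower bounds. Their proofs use smoothness only through the one-sided descent inequality, and we determine how far their rates can be improved under that inequality.

Firstly, $T^{-s/(1+s)}$ is tight for SGD, G-Clip and $\delta$-GClip with fixed clipping parameters and any schedule made of boundedly many monotone pieces, even for bounded noise. Secondly, for $\alpha>1+s$, repeating an exponential warm-up makes plain single-sample SGD polynomially faster. Up to logarithms, its rate exponent is $\frac{2s(\alpha-1)}{(\alpha-1)+s(2\alpha-1)}$ on a predetermined set of iterates and $\frac{2s(\alpha-1)}{(1+s)^2(\alpha-1)+s(1-s)\alpha}$ on average over all iterates. Thirdly, both exponents are optimal over all predetermined step sizes and clipping parameters.

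## 1 Introduction

Training a model usually means minimizing a nonconvex function $f$ from noisy gradients. With Lipschitz gradients and finite variance, $T$ steps of SGD bring the mean squared gradient norm down to $O(T^{-1/2})$ (Ghadimi and Lan, 2013), and no step-size schedule does better (Drori and Shamir, 2020).

Zaman and Mukherjee (2026), henceforth ZM, weaken both hypotheses. They allow noise with only an $\alpha$-th moment, $\alpha\in(1,2]$, and gradients that are only $s$-Hölder, $s\in(0,1]$. They analyze SGD, gradient clipping (G-Clip), and the $\delta$-GClip method of Tucat et al. (2025). For $\alpha\ge1+s$ their best rate is $O(T^{-s/(1+s)})$. It is attained by SGD and does not improve as the tails get lighter.

Definition 1 of ZM presents two forms of Hölder smoothness as equivalent. One is $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^s$. The other is
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{L}{1+s}\|y-x\|^{1+s}.\tag{1}$$
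For nonconvex functions (1) is strictly weaker, and it is the only form that their proofs use. The extra generality is useful. For example, (1) is preserved by soft minima at every temperature. It therefore covers $(1+s)$-power regression with latent assignments, where the Hölder constant of the gradient can blow up as the temperature vanishes.

*We ask whether the rates of ZM are tight under (1), and whether the same algorithms become faster with other step sizes.*

The answer depends on how often the step size goes down and comes back up. With large steps, the noise lets the gradient turn to a new direction at every iteration while $f$ stays constant. Small steps prevent this, but they are slow. However, once small steps have produced some descent, applying (1) *backwards in time* forces later gradients to keep pointing along that descent. This effect survives a gradual increase of the step size. It wears off after a certain distance, so the warm-up has to be repeated.

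**Organization.** Section 2 summarizes the results and Section 3 fixes the setting. Section 4 gives the lower bound for piecewise monotone schedules, Section 5 analyzes repeated warm-up, and Section 6 gives lower bounds for arbitrary schedules. Section 7 concludes. Appendix A reviews related work, and Appendices B–D prove the auxiliary lemmas.

## 2 Summary of Main Results

Let $\Delta$ bound the initial gap, let $\sigma$ be the noise level, and let $\varepsilon^2$ be the target for the expected squared gradient norm. Put
$$r=\frac{1+s}{s},\qquad q=\frac{\alpha}{\alpha-1},\qquad \kappa=\frac{\Delta L^{1/s}}{\varepsilon^{r}},\qquad \Lambda=\frac{\sigma}{\varepsilon}.$$
The condition $\alpha\ge1+s$ is the same as $q\le r$. The SGD bound of ZM corresponds to $O(\kappa\Lambda^r)$ iterations. The notation $\widetilde O$ hides powers of $\log(e\Lambda)$.

**Theorem 2.1 (Informal Statement of Theorem 4.1: Piecewise Monotone Schedules).** With fixed clipping parameters and $o(\kappa)$ monotone pieces in the schedule, SGD, G-Clip and $\delta$-GClip need $\Omega(\kappa\Lambda^r)$ iterations to visit a point with $\|\nabla f\|<\varepsilon$. This holds even for bounded noise.

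This covers constant steps, every decaying schedule, and a single warm-up followed by a decay.

**Theorem 2.2 (Informal Statement of Theorem 5.1: Repeated Warm-Up).** Let $\alpha\ge1+s$. With $\widetilde O(\kappa)$ warm-up cycles, SGD reaches the target in $\widetilde O(\kappa\Lambda^q)$ iterations on a predetermined set of iterates. It reaches the target on average over all iterates in $\widetilde O(\kappa\Lambda^{q+s(r-q)})$ iterations.

No clipping, momentum or minibatching is used. By Theorem 2.1, the number of cycles is optimal up to logarithms when $\alpha>1+s$.

**Theorem 2.3 (Informal Statement of Theorem 6.1: Arbitrary Schedules).** No predetermined step sizes and clipping parameters improve either bound of Theorem 2.2 by more than logarithmic factors. The lower bound $\Omega(\kappa\Lambda^q)$ also holds for $\alpha<1+s$.

### 2.1 Comparison with Existing Results

**Regime 1: $\alpha>1+s$.** Fix $L,\Delta,\sigma$ and solve the iteration bounds for $\varepsilon^2$. This gives rates $T^{-\omega}$ with three different exponents.

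| Schedules | Criterion | Optimal exponent $\omega$ under (1) | $s=\frac12,\ \alpha=2$ |
|---|---|---|---|
| Boundedly many monotone pieces | Average or best iterate | $\frac{s}{1+s}$ | $1/3$ |
| Arbitrary | Average over all iterates | $\frac{2s(\alpha-1)}{(1+s)^2(\alpha-1)+s(1-s)\alpha}$ | $4/11$ |
| Arbitrary | Best iterate | $\frac{2s(\alpha-1)}{(\alpha-1)+s(2\alpha-1)}$ | $2/5$ |

*Table 1: The upper bound in the first row is Theorem 4.1 of ZM. The other five bounds are proved here.*

The best exponent we know of in the literature for single-sample SGD in this regime is $s/(1+s)$ (ZM; Yamada et al., 2026). A Hölder gradient implies (1). So the second row improves on ZM for their own algorithm, function class and criterion. It also shows that the rate of SGD does depend on $\alpha$ once the schedule is free.

Averaging about $\Lambda^q$ samples at each point reduces $\Lambda$ to a constant, after which constant steps use $O(\kappa\Lambda^q)$ samples. The first row is thus a polynomial separation between single samples and large batches. The third row shows that step sizes alone close this gap.

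**Regime 2: $\alpha=1+s$.** The three exponents coincide. Fatkhullin et al. (2025) prove a lower bound on this boundary for SGD with polynomial step sizes. Theorem 6.1 covers all schedules and both clipping methods under (1).

**Regime 3: $\alpha<1+s$.** Theorem 6.1(ii) of ZM gives G-Clip the exponent in the last row, for the criterion $\min\{\|\nabla f\|^2,\gamma\|\nabla f\|\}$ with $\gamma\ge1$. Our Theorem 6.1(i) matches that rate under (1), with no logarithmic gap.

## 3 Mathematical Preliminaries

We write $p=1+s$, so that $1/p+1/r=1$ and $sr=p$. The positive constants $c,C$ depend only on $s$ and $\alpha$.

**Assumption 1 (Objective).** The function $f\in C^1(\mathbb R^d)$ satisfies (1) for all $x,y$, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Oracle).** A query at $x$ returns a fresh sample $\nabla f(x)+\xi$. The law of $\xi$ may depend on $x$, and it satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^\alpha\le\sigma^\alpha$.

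An *instance* is an objective and an oracle satisfying these assumptions, in any finite dimension.

**Definition 1 (Scheduled Method).** Let $g_k=\nabla f(x_k)$, and let $\hat g_k=g_k+\xi_k$ be the sample at $x_k$. A scheduled method performs
$$x_{k+1}=x_k-a_k(\|\hat g_k\|)\,\hat g_k,\qquad a_k(z)=\eta_k\min\{1,\max\{\delta_k,\gamma_k/z\}\}.$$
The numbers $\eta_k,\gamma_k>0$ and $\delta_k\in[0,1]$ are fixed in advance. They may depend on $s,\alpha,L,\Delta,\sigma,\varepsilon$ and $T$.

SGD is the case $\delta_k=1$, G-Clip is $\delta_k=0$, and $\delta$-GClip is $\delta_k=\delta$. Each function $a_k$ is nonincreasing.

**Normalization.** Let $\mu=(\varepsilon/L)^{1/s}$. Replace $f$ by $x\mapsto f(x_0+\mu x)/(\varepsilon\mu)$, replace $\eta_k$ by $\eta_k\varepsilon/\mu$, and replace $\gamma_k$ by $\gamma_k/\varepsilon$. This reduces every statement to the case
$$x_0=0,\qquad L=\varepsilon=1,\qquad\Delta=\kappa,\qquad\sigma=\Lambda.$$
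All lemmas, schedules and proofs below use these units.

We use one standard inequality (Rodomanov and Nesterov, 2020; see also Fatkhullin et al., 2025, eq. (3)). For $\nu\in(1,2]$,
$$\|u+v\|^\nu\le\|u\|^\nu+\nu\|u\|^{\nu-2}\langle u,v\rangle+2^{2-\nu}\|v\|^\nu.\tag{2}$$
Iterating (2) gives the von Bahr–Esseen bound $\mathbb E\|\sum_iZ_i\|^\alpha\le2\sum_i\mathbb E\|Z_i\|^\alpha$ for martingale differences $Z_i$.

## 4 Lower Bound for Piecewise Monotone Schedules

**Theorem 4.1.** There are $c,C$ such that the following holds for $\kappa,\Lambda\ge C$ and $T\le c\kappa\Lambda^r$. Consider a scheduled method with constant $\gamma_k$ and $\delta_k$. Suppose that $\{0,\dots,T-1\}$ splits into at most $c\kappa$ intervals, on each of which $\eta_k$ is monotone. Then there is an instance with $\|\xi\|\le\sigma$ on which, almost surely,
$$\|\nabla f(x_k)\|\ge\varepsilon\qquad\text{for all }k<T.$$

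**Remark.** The instance has dimension $2T+1$. Its noise vectors $\xi_0,\dots,\xi_{T-1}$ are symmetric and independent.

### 4.1 Auxiliary Lemmas

**Lemma 4.2 (Interpolation).** Let $(x^i,F^i,g^i)$ be finitely many triples with distinct points $x^i$. Suppose that
$$F^j-F^i-\langle g^i,x^j-x^i\rangle<\tfrac14\|x^j-x^i\|^p\qquad\text{for all }i\ne j.\tag{3}$$
Then some $f\in C^1$ satisfies (1), has $f(x^i)=F^i$ and $\nabla f(x^i)=g^i$ for all $i$, and obeys
$$\inf f\ge\min_i\big(F^i-4^{1/s}\|g^i\|^r\big)-1.$$

The proof is in Appendix B.1.

**Lemma 4.3 (Turning Gradients).** Fix a scheduled method and $\Lambda\ge2$, and abbreviate $a_k=a_k(\Lambda)$. Let $S\subseteq\{0,\dots,T-1\}$ be a union of $N$ intervals. Let $b_k\ge0$ satisfy $b_k^2\le\min\{a_k^s\Lambda^p/64,\ \Lambda^2/2\}$. Then there are an $f\in C^1$ satisfying (1) and an unbiased oracle with $\|\xi\|\le\Lambda$ such that
$$\|\nabla f(x_k)\|^2\ge b_k^2+\mathbf 1_{\{k\in S\}}\quad\text{almost surely, for all }k<T,$$
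and
$$f(x_0)-\inf f\le\sum_{k\in S}a_k+C\big(N+1+\max_kb_k^r\big).$$

The proof is in Appendix B.2.

### 4.2 Proof of Theorem 4.1

Take $S=\{k:a_k<64^{1/s}\Lambda^{-r}\}$ and $b_k=\mathbf 1_{\{k\notin S\}}$. These $b_k$ are admissible because $sr=p$.

The sequence $a_k$ is a constant multiple of $\eta_k$. So each monotone piece meets $S$ in an interval, and $N\le c\kappa$. Lemma 4.3 gives $\|\nabla f(x_k)\|\ge1$ for all $k<T$. The initial gap is at most $64^{1/s}c\kappa+C'(c\kappa+2)$, where $C'$ is the constant of that lemma. This is at most $\kappa$ when $c$ is small and $\kappa$ is large. ∎

## 5 Convergence of SGD with Repeated Warm-Up

**Theorem 5.1.** Let $\alpha\ge1+s$ and $\kappa,\Lambda\ge1$. For each statement below there is a periodic schedule, with at most $C\kappa\log^C(e\Lambda)$ nondecreasing cycles, for which SGD satisfies that statement on every instance.

**(i)** We have $T\le C\kappa\Lambda^q\log^C(e\Lambda)$, and a predetermined set $I\subseteq\{0,\dots,T-1\}$ satisfies
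$$\frac1{|I|}\sum_{k\in I}\mathbb E\|\nabla f(x_k)\|^2\le\varepsilon^2.$$

**(ii)** We have $T\le C\kappa\Lambda^{q+s(r-q)}\log^C(e\Lambda)$ and
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\le\varepsilon^2.$$

It suffices to prove these bounds with $C\varepsilon^2$ on the right, since $\varepsilon$ can then be divided by a constant.

**Remark (Explicit Constants).** Set
$$\ell=C_0\ln(e\Lambda),\qquad\theta=\frac1{128\ell^2},\qquad H=\theta^{1/s},\qquad m=\big\lceil(\Lambda/\theta^2)^q\big\rceil,$$
$$K=\lceil(r-q)\log_2\Lambda\rceil,\qquad\eta_{\min}=\frac{2^{-K}H}{3m}.$$
We have $H/\eta_{\min}\le12\Lambda^r(128\ell^2)^{2q}$. So we can fix $C_0=C_0(s,\alpha)\ge1$ such that $1+\ln(H/\eta_{\min})\le\ell$ for all $\Lambda\ge1$. The definitions also give
$$\Lambda m^{-1/q}\le\theta^2,\qquad m\ge8\ell,\qquad\eta_{\min}^s\Lambda^p\le1.\tag{4}$$

A *block* consists of $m$ iterations with a common step size. A *cycle* consists of $P$ blocks with step $\eta_{\min}$, followed by one block with each of the steps $2\eta_{\min},4\eta_{\min},\dots,2^K\eta_{\min}$. We run $J=\lceil\kappa/H\rceil$ cycles.

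For (i), we take $P=1$ and let $I$ consist of the first block of every cycle. For (ii), we take $P=\lceil2^{Ks}\rceil$. In both cases $P\le2^K$, so the step sizes of a cycle sum to at most $H$.

### 5.1 Auxiliary Lemmas

A *stretch* is a run of $n$ consecutive iterations inside one cycle, reindexed to start at $0$. Its starting point $x_0$ may be random. Put $t_j=\sum_{i<j}\eta_i$ and $\rho_j=\eta_j/t_{j+1}$. In every stretch the steps are nondecreasing, $\eta_{j+m}\le2\eta_j$, $\eta_j\le H/m$, and $t_n\le H$. Consequently,
$$\rho_j\ge\frac1{j+1},\qquad\rho_j\le\frac2m\ \text{ for }j\ge m,\qquad\sum_{j=0}^{n-1}\rho_j\le1+\ln\frac{t_n}{t_1}\le\ell.\tag{5}$$

Split the displacement as $x_0-x_j=Y_j+M_j$, where $Y_j=\sum_{i<j}\eta_ig_i$ and $M_j=\sum_{i<j}\eta_i\xi_i$. Define
$$\varphi_j=\mathbb E[f(x_0)-f(x_j)],\qquad\Psi_j=\frac1{t_j}\sum_{i<j}\eta_i\varphi_i,\qquad u_j=\frac{\mathbb E\|Y_j\|^2}{t_j}\quad(u_0=0),$$
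$$N_j=\sum_{i<j}\eta_i\,\mathbb E\langle\xi_i,Y_{i+1}\rangle,\qquad G=\frac1m\sum_{i<m}\mathbb E\|g_i\|^2,\qquad\beta=1+64\eta_0^s\Lambda^p.$$

These expectations are finite. Indeed, minimizing (1) over $y$ gives $\|\nabla f\|^r\le r(f-\inf f)$. So if $\mathbb Ef(x_k)<\infty$, then $g_k\in L^r\subseteq L^2$. Since $\xi_k\in L^p$, (1) then gives $\mathbb Ef(x_{k+1})<\infty$, and induction applies. Finiteness persists after conditioning on an event of positive probability.

**Lemma 5.2 (Forward and Backward Inequalities).** For $1\le j\le n$,
$$\varphi_j-\Psi_j\ge\frac{u_j}2+\frac{N_j}{t_j}-\frac1{t_j}\sum_{i<j}\eta_i\,\mathbb E\|x_j-x_i\|^p,\tag{6}$$
$$\Psi_j\le\frac{u_j}2+\frac{\mathbb E\langle Y_j,M_j\rangle-N_j}{t_j}+\frac1{t_j}\sum_{i<j}\eta_i\,\mathbb E\|x_i-x_0\|^p.\tag{7}$$
Both remain true if all expectations are conditioned on an event of positive probability.

To see the purpose of this pair, drop the noise and the Hölder remainders and pass to continuous time. With $\Phi=t\Psi$, the inequalities become $t\Phi'-\Phi\ge\|Y\|^2/2\ge\Phi$. Hence $\Phi/t^2$ is nondecreasing: descent established at a small time scale persists at larger ones. The next three lemmas control the errors in this argument.

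**Lemma 5.3 (Motion Implies Descent).** Every stretch satisfies
$$\varphi_n+H\ge\frac14\Big(u_n+\sum_{j<n}\rho_ju_j\Big)\ge0.$$

**Lemma 5.4 (Motion Persists).** Consider a stretch with $n\ge2m$. Let $(\mathcal F_j)$ be a filtration for which $x_j$ is $\mathcal F_j$-measurable. Suppose that, possibly after conditioning on an event of positive probability, for all $j$,
$$\|\mathbb E[\xi_j\mid\mathcal F_j]\|\le\theta,\qquad\mathbb E\|\xi_j\|^p\le2\Lambda^p,\qquad(\mathbb E\|M_j\|^2)^{1/2}\le\theta\max\{t_j,t_m\}.\tag{8}$$
Then, under the same conditioning, $G\le64\,u_n/t_n+256\beta$.

**Lemma 5.5 (Early Gradients Are Bounded by Later Descent).** Under Assumptions 1 and 2, every stretch with $n\ge m$ satisfies
$$G\le4096\Big(\frac{\varphi_n+H}{t_n}+\beta\Big).$$

The noise term $\beta$ involves only the *first* step size of the stretch, whereas $t_n$ includes the largest ones. This is the source of the speedup. The four lemmas are proved in Appendix C.

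### 5.2 Proof of Theorem 5.1

Let $D_j$ be the expected decrease of $f$ over cycle $j$. Then $\sum_{j=1}^JD_j\le\kappa\le JH$.

Fix a block of cycle $j$ with step $2^i\eta_{\min}$. Consider the stretch from the start of that block to the end of the cycle. It contains the last block, so $t_n\ge H/3$. Lemma 5.3, applied to the preceding part of the cycle, gives $\varphi_n\le D_j+H$. By (4), $\beta\le65\cdot2^{is}$. Lemma 5.5 therefore bounds the mean of $\mathbb E\|g_k\|^2$ over the block by
$$C\Big(\frac{D_j+2H}{H}+2^{is}\Big).$$
The average of this bound over the $J$ cycles is at most $C2^{is}$.

For (i), take $i=0$. For (ii), the average over all blocks is at most
$$\frac{C}{P+K}\Big(P+\sum_{i=1}^K2^{is}\Big),$$
which is bounded by a constant because $P\ge2^{Ks}$.

Finally, $T=Jm(P+K)$, where $J\le2\kappa\theta^{-1/s}$ and $m\le2\Lambda^q\theta^{-2q}$. In (i) we have $P=1$, and in (ii) we have $P\le4\Lambda^{s(r-q)}$. This gives the stated horizons. ∎

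## 6 Lower Bounds for Arbitrary Schedules

**Theorem 6.1.** There are $c,C$ such that the following holds for every scheduled method when $\kappa,\Lambda\ge C$.

**(i) (For all $s$ and $\alpha$.)** If $T\le c\kappa\Lambda^q$, then on some instance
$$\mathbb P\big(\|\nabla f(x_k)\|=\varepsilon\text{ for all }k<T\big)\ge\tfrac12.$$

**(ii) (For $\alpha\ge1+s$.)** If $\kappa\ge C\Lambda^{r-q}$ and $T\le c\kappa\Lambda^{q+s(r-q)}$, then on some instance
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\ge\frac{\varepsilon^2}2.$$

**Remark.** For fixed $L,\Delta,\sigma$ we have $\kappa\asymp\Lambda^r$. So the extra condition in (ii) holds for all small $\varepsilon$.

### 6.1 Auxiliary Lemma

Put $\bar a_k=\min\{a_k(\Lambda),\Lambda^{-q}\}$. The next lemma shows that, in the worst case, raising a step size above $\Lambda^{-q}$ yields no additional progress.

**Lemma 6.2.** There are $c_1,C>0$, depending only on $s$ and $\alpha$, with the following property. If $\kappa,\Lambda\ge C$ and $\sum_{k<T}\bar a_k\le c_1\kappa$, then on some instance, with probability at least $1/2$, we have $\|\nabla f(x_k)\|=1$ for all $k<T$.

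The proof is in Appendix D.

### 6.2 Proof of Theorem 6.1

Part (i) follows from Lemma 6.2, because $\sum_k\bar a_k\le T\Lambda^{-q}$.

For (ii), Lemma 6.2 settles the case $\sum_k\bar a_k\le c_1\kappa$. Otherwise apply Lemma 4.3 with $S=\emptyset$ and $b_k^2=\bar a_k^s\Lambda^p/64$. These values are admissible. They satisfy $b_k^2\le\Lambda^{s(r-q)}$, and hence $b_k^r\le\Lambda^{r-q}$. So the initial gap is at most $\kappa$.

Since $\bar a_k\le\Lambda^{-q}$, we have $\bar a_k^s\ge\Lambda^{q(1-s)}\bar a_k$. Therefore
$$\frac1T\sum_{k<T}\|\nabla f(x_k)\|^2\ge\frac{c_1\kappa\Lambda^{p+q(1-s)}}{64T}=\frac{c_1\kappa\Lambda^{q+s(r-q)}}{64T}\ge\frac12$$
when $c\le c_1/128$. ∎

## 7 Conclusion and Future Directions

Under the descent inequality, the best rates of ZM are sharp for constant step sizes in both noise regimes. Other schedules give a polynomial improvement exactly when $\alpha>1+s$. With fixed clipping parameters, such an improvement requires $\Omega(\kappa)$ monotone pieces, and repeated warm-up attains the optimal exponents.

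Our lower bounds concern scheduled methods under (1), in a dimension that grows with $T$. They are not statements about all algorithms. Nor do they show that cycles are needed when the gradient is Hölder with the same constant $L$, since the gradients in Lemma 4.3 turn faster than that condition allows. It remains open whether the logarithms in Theorem 5.1 are necessary, and whether its rates can be attained without knowing $s$ and $\alpha$.

## Appendix A Literature Review

### A.1 Weak Smoothness and Heavy-Tailed Noise

For Lipschitz gradients, Zhang et al. (2020) give matching upper and lower bounds under an $\alpha$-th moment condition. Fatkhullin et al. (2025) allow separate upper and lower Hölder curvature constants. They prove SGD-specific lower bounds for $\alpha=1+s$ and for $s=1$. Liu (2026) analyzes SGD under the case $s=1$ of (1) alone. None of these results concerns the range $\alpha>1+s$, where the rows of Table 1 differ. In that range, Yamada et al. (2026) obtain the exponent $s/(1+s)$ for SGD with and without momentum.

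### A.2 Non-Monotone Step Sizes

Cyclic schedules were popularized by Smith (2017), and Wang and Johansson (2021) give nonconvex guarantees that cover them. Riabinin et al. (2026) derive a warm-up followed by a decay for norm-constrained optimizers. Step sizes alone can accelerate deterministic methods on quadratics (Goujaud et al., 2022) and on smooth convex functions (Grimmer, 2024; Altschuler and Parrilo, 2025). Lemma 5.2 shares with the last two works the idea of combining inequalities between non-consecutive iterates.

### A.3 Ideas Used in the Constructions

Building a function from prescribed values and gradients follows the interpolation viewpoint of Taylor et al. (2017). Representing semiconcave functions as minima is classical (Cannarsa and Sinestrari, 2004). Noise in a new orthogonal direction at each step is used by Drori and Shamir (2020). Oracles that are only rarely informative are used by Arjevani et al. (2023) and Zhang et al. (2020).

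The directions in Appendix D are inspired by Bourgain's (1986) embedding of trees in Hilbert space. Their weights come from a variant of the square-root factorization of the summation matrix used by Fichtenberger et al. (2023).

## Appendix B Proofs of Lemmas Needed for Theorem 4.1

### B.1 Proof of Lemma 4.2

Let $Q_i(x)=F^i+\langle g^i,x-x^i\rangle+\frac14\|x-x^i\|^p$. By (2), and because $2^{2-p}/4\le1/p$, each $Q_i$ satisfies (1). Also $Q_i\ge F^i-4^{1/s}\|g^i\|^r$.

By (3), there is $\tau\in(0,1)$ with $Q_i(x^j)>Q_j(x^j)+2\tau$ for all $i\ne j$. Let the variables $U_i$ be independent, with a smooth symmetric density supported in $[-\tau,\tau]$. Define
$$\psi(z)=\mathbb E\min_i(z_i+U_i),\qquad f(x)=\psi\big((Q_i(x))_i\big).$$
The function $\psi$ is smooth, concave and nondecreasing in each coordinate. It also satisfies $\psi(z+t\mathbf 1)=\psi(z)+t$. So its gradient at $(Q_i(x))_i$ is a probability vector $(\lambda_i)$. By concavity,
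$$f(y)-f(x)\le\sum_i\lambda_i\big(Q_i(y)-Q_i(x)\big)\le\langle\nabla f(x),y-x\rangle+\tfrac1p\|y-x\|^p.$$
Near $x^j$ the minimum is always attained at index $j$, so $f=Q_j$ there. This gives the prescribed values and gradients. Finally, $f\ge\min_iQ_i-1$. ∎

### B.2 Proof of Lemma 4.3

**A one-dimensional profile.** Let $c_0=8^{-1/s}$ and $z_0=0$. With the convention $\max\emptyset=0$, define recursively
$$h_k=\max_{i\in S,\ i\le k}\big(1-c_0(z_k-z_i)\big)_+,\qquad z_{k+1}=z_k+a_kh_k.$$
Then $z_k$ is nondecreasing, $h_k\in[0,1]$, and $h_k=1$ for $k\in S$. Put
$$h(z)=\max_{i\in S,\ z_i\le z}\big(1-c_0(z-z_i)\big)_+,\qquad F(z)=-\int_0^zh.$$

For $z\ge z_k$, every index in the maximum defining $h_k$ also occurs in the one defining $h(z)$. Hence $h(z)\ge h_k-c_0(z-z_k)$. For $z<z_k$ the reverse inclusion holds, so $h(z)\le h_k+c_0(z_k-z)$. Integrating gives
$$F(z)-F(z_k)+h_k(z-z_k)\le|z-z_k|\min\{1,c_0|z-z_k|\}\le\tfrac18|z-z_k|^p.\tag{9}$$

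For $i\in S$, integrate $h$ from $z_i$ to the next point indexed by $S$, or to infinity if there is none. The result is at most $a_i$ if $i+1\in S$, and at most $1/(2c_0)$ in any case. Thus
$$F\ge-\sum_{k\in S}a_k-\frac N{2c_0}.\tag{10}$$

**The instance.** Take orthonormal vectors $e$ and $e_k,e_k'$ for $k<T$. Put
$$g_k=-h_ke-b_ke_k,\qquad\zeta_k=\big(\Lambda^2-\|g_k\|^2\big)^{1/2}\in[\Lambda/2,\Lambda].$$
For $k<T$, the *nodes of depth $k$* are the $2^k$ points $-\sum_{i<k}a_i(g_i\pm\zeta_ie_i')$. All nodes are distinct. Assign to each node of depth $k$ the value $F(z_k)$ and the gradient $g_k$.

Let $x\ne x'$ be nodes of depths $i$ and $j$. The left side of (3) equals
$$F(z_j)-F(z_i)+h_i(z_j-z_i)+a_ib_i^2\,\mathbf 1_{\{j>i\}}.$$
By (9), the first three terms sum to at most $\|x'-x\|^p/8$. If $j>i$, the $e_i'$ coordinate gives $\|x'-x\|\ge a_i\Lambda/2$, so
$$a_ib_i^2\le(a_i\Lambda)^p/64\le\|x'-x\|^p/16.$$
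Hence (3) holds. Lemma 4.2 provides $f$, and together with (10) it gives the bound on the initial gap.

At a node of depth $k$, let the oracle return $g_k\pm\zeta_ke_k'$ with a fair sign. Elsewhere let it return the exact gradient. Every sample at a node has norm $\Lambda$, so the method multiplies it by $a_k$. By induction $x_k$ is a node of depth $k$, and $\|\nabla f(x_k)\|^2=h_k^2+b_k^2$. ∎

## Appendix C Proofs of Lemmas Needed for Theorem 5.1

Write $y_j=(\mathbb E\|Y_j\|^2)^{1/2}$ and $\bar u_j=t_j^{-1}\sum_{i<j}\eta_iu_i$. The definition of $\Psi_j$ gives
$$\Psi_1=0,\qquad\Psi_{j+1}=\Psi_j+\rho_j(\varphi_j-\Psi_j).\tag{11}$$
For $z\ge0$ and $0<t\le H$ we have $z^p=t^s\cdot t\,(z/t)^p$ and $t^s\le\theta$. Hence
$$z^p\le\theta\,(z^2/t+t).\tag{12}$$

We also need a one-step bound. Assume the first two conditions of (8), which hold in particular without any conditioning. By (1),
$$f(x_{i+1})\le f(x_i)-\eta_i\|g_i\|^2-\eta_i\langle g_i,\xi_i\rangle+2(\eta_i\|g_i\|)^p+2\eta_i^p\|\xi_i\|^p.$$
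Use $|\mathbb E\langle g_i,\xi_i\rangle|\le\frac\theta2(\mathbb E\|g_i\|^2+1)$, and apply (12) with $t=\eta_i$. This yields
$$\varphi_{i+1}-\varphi_i\ge\tfrac{\eta_i}2\big(\mathbb E\|g_i\|^2-1-8\eta_i^s\Lambda^p\big).$$
Put $\Gamma_j=\sum_{i<j}\eta_i\mathbb E\|g_i\|^2$. Since $\eta_i\le8\eta_0$ for $i<3m$, we obtain
$$2\varphi_j\ge\Gamma_j-\beta t_j\qquad\text{for }j\le\min\{n,3m\}.\tag{13}$$

### C.1 Proof of Lemma 5.2

Inequality (1) at the base point $x_i$ gives, on every sample path,
$$f(x_i)-f(x_j)\ge\langle g_i,\,Y_j-Y_i+M_j-M_i\rangle-\|x_j-x_i\|^p,$$
$$f(x_0)-f(x_i)\le\langle g_i,\,Y_i+M_i\rangle+\|x_i-x_0\|^p.$$
Multiply each by $\eta_i$ and sum over $i<j$. Expanding $\|Y_j\|^2$ shows that
$$\sum_{i<j}\eta_i\langle g_i,Y_i\rangle\le\tfrac12\|Y_j\|^2\le\sum_{i<j}\eta_i\langle g_i,Y_j-Y_i\rangle.$$
Exchanging the order of summation shows that
$$\sum_{i<j}\eta_i\langle\xi_i,Y_{i+1}\rangle=\sum_{i<j}\eta_i\langle g_i,M_j-M_i\rangle=\langle Y_j,M_j\rangle-\sum_{i<j}\eta_i\langle g_i,M_i\rangle.$$
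Taking expectations and dividing by $t_j$ gives (6) and (7). ∎

### C.2 Proof of Lemma 5.3

The vector $Y_{i+1}$ is determined before $\xi_i$ is drawn, so $N_j=0$. Since $p\le\alpha$ and $\sum_k\eta_k^\alpha\le H(H/m)^{\alpha-1}$, the von Bahr–Esseen bound and (4) give
$$(\mathbb E\|M_j-M_i\|^p)^{1/p}\le2\Lambda Hm^{-1/q}\le\theta H.$$
By Minkowski's inequality and (12) with $t=H$,
$$\mathbb E\|x_j-x_i\|^p\le(y_j+y_i+\theta H)^p\le3\theta(u_j+u_i+H).$$

Let $A=\sum_{j<n}\rho_ju_j$. Then $\bar u_j\le A$, so (6) gives
$$\varphi_j-\Psi_j\ge(\tfrac12-3\theta)u_j-3\theta(A+H).$$
By (11),
$$\varphi_n=(\varphi_n-\Psi_n)+\sum_{j=1}^{n-1}\rho_j(\varphi_j-\Psi_j).$$
The weights on the right sum to at most $\ell$, by (5) and $\rho_0=1$. Therefore
$$\varphi_n\ge(\tfrac12-3\theta)(u_n+A)-3\theta\ell(A+H)\ge\tfrac14(u_n+A)-H.\qquad∎$$

### C.3 Proof of Lemma 5.4

**Step 1: the error terms.** Fix $j$ with $2m\le j\le n$, and put $W_j=u_j+\bar u_j+t_j$. For $i<j$, both $x_j-x_i$ and $x_i-x_0$ have $L^2$ norm at most $y_j+y_i+2\theta t_j$. By (12) with $t=t_j$, their $p$-th moments are at most $3\theta(u_j+u_i+t_j)$. So the last term in each of (6) and (7) has size at most $3\theta W_j$.

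Next use (8), the bound $y_i\le(u_i+t_j)/2$ for $i\le j$, and $\eta_i\le\eta_{i+1}$. They give
$$\frac{|N_j|}{t_j}\le\frac\theta{t_j}\sum_{i<j}\eta_iy_{i+1}\le\frac\theta2W_j,\qquad\frac{|\mathbb E\langle Y_j,M_j\rangle|}{t_j}\le\theta y_j\le\frac\theta2W_j.$$
Hence Lemma 5.2 implies
$$2(\varphi_j-\Psi_j)\ge u_j-8\theta W_j,\qquad 2\Psi_j\le u_j+8\theta W_j.\tag{14}$$

**Step 2: eliminating the function values.** For $j\ge2m$ define
$$A_j=\frac1{t_{2m}}\sum_{i<2m}\eta_i\Gamma_i+\sum_{2m\le i<j}\rho_iu_i.$$
Cauchy–Schwarz gives $u_i\le\Gamma_i$, so $\bar u_j\le A_j$. The sequence $A_j$ is nondecreasing, and $\rho_it_i\le\eta_i$. With (5), this gives
$$\sum_{2m\le i<j}\rho_iW_i\le(1+\ell)A_j+t_j.$$

By (13), $2\Psi_{2m}\ge A_{2m}-\beta t_{2m}$. Summing (11) with the first inequality of (14) yields
$$2\Psi_j\ge A_j-\beta t_{2m}-8\theta\big((1+\ell)A_j+t_j\big).$$
The second inequality of (14) then gives
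$$(1+8\theta)u_j\ge\big(1-8\theta(\ell+2)\big)A_j-\beta t_{2m}-16\theta t_j.$$
Since $8\theta(\ell+3)\le1/(4\ell)$, we conclude that
$$u_j\ge\Big(1-\frac1{4\ell}\Big)A_j-\beta t_{2m}-16\theta t_j.\tag{15}$$

**Step 3: approximate monotonicity.** Let $V_j=A_j/t_j\ge0$. Then $V_{j+1}=(1-\rho_j)(V_j+\rho_ju_j/t_j)$. Insert (15), and use $\rho_j\le2/m\le1/(4\ell)$, to get
$$V_{j+1}\ge\Big(1-\frac{\rho_j}{2\ell}\Big)V_j-\beta t_{2m}\frac{\rho_j}{t_j}-16\theta\rho_j.$$
By (5), the product of the factors $1-\rho_j/(2\ell)$ is at least $1/2$. The terms $\rho_j/t_j=1/t_j-1/t_{j+1}$ telescope. Thus
$$V_n\ge\tfrac12V_{2m}-\beta-16\theta\ell\ge\tfrac12V_{2m}-2\beta.$$
Applying (15) at $j=n$ gives
$$u_n/t_n\ge\tfrac34V_n-2\beta\ge\tfrac14V_{2m}-4\beta.$$

Finally, $A_{2m}\ge\Gamma_m/2\ge m\eta_0G/2$ and $t_{2m}\le8m\eta_0$. So $V_{2m}\ge G/16$, and the lemma follows. ∎

### C.4 Proof of Lemma 5.5

If $n<3m$, then $t_n\le24m\eta_0$, and (13) gives $G\le24(2\varphi_n/t_n+\beta)$. This suffices, because $\varphi_n+H\ge0$.

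Now let $n\ge3m$. We will apply Lemma 5.4 to the part of the stretch that follows the last large noise vector.

**Step 1: flags.** Put
$$\pi_j=\frac{\eta_j}{2\ell(t_{j+1}+t_m)}.$$
We have $\pi_j\le1/m$. For $j\ge m$ this follows from (5), and for $j<m$ it follows from $\eta_j\le2\eta_0\le2t_m/m$. Also $\sum_j\pi_j\le1/2$, by (5).

By Markov's inequality, the event $\|\xi_j\|>\Lambda\pi_j^{-1/\alpha}$ has conditional probability at most $\pi_j$. Using independent auxiliary randomness, enlarge it to an event $\{B_j=1\}$, with $B_j\in\{0,1\}$, such that
$$\mathbb P(B_j=1\mid\mathcal F_j)=\pi_j.$$
Here $\mathcal F_j$ contains everything drawn before $\xi_j$, including the earlier flags. Since $\pi_j$ is deterministic, $(B_j,\dots,B_{n-1})$ is independent of $\mathcal F_j$.

Set $B_{-1}=1$. For $0\le b<m$ define the disjoint events
$$\mathcal E_b=\{B_{b-1}=1,\ B_b=\dots=B_{n-1}=0\}.$$

**Step 2: the noise given $\mathcal E_b$.** Condition on $\mathcal E_b$, and let $j\ge b$. The later flags are independent of $\mathcal F_{j+1}$. So the law of $\xi_j$ given $\mathcal F_j$ is now its original law given $\mathcal F_j$ and $B_j=0$. Because $1-\pi_j\ge1/2$, this law has three properties.

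- Its mean has norm at most $2\Lambda\pi_j^{1/q}\le2\theta^2$. This follows from unbiasedness and Hölder's inequality on $\{B_j=1\}$.
- Its $p$-th moment is at most $2\Lambda^p$.
- Its second moment is at most $2\Lambda^2\pi_j^{1-2/\alpha}$.

Let $\bar t=\max\{t_j,t_m\}$. For $i<j$ we have $\eta_i\le4\ell\pi_i\bar t$. So the martingale part of $M_j-M_b$ has second moment at most
$$2\Lambda^2\sum_{i<j}\eta_i^2\pi_i^{1-2/\alpha}\le8\ell\Lambda^2\bar t\sum_{i<j}\eta_i\pi_i^{2/q}\le8\ell\theta^4\bar t^{\,2}.$$
Adding the conditional means, the $L^2$ norm of $M_j-M_b$ is at most $5\sqrt\ell\,\theta^2\bar t\le\theta\bar t/2$.

Since $t_b\le t_m\le t_{b+m}-t_b$, we have $\bar t\le2\max\{t_j-t_b,\ t_{b+m}-t_b\}$. So the stretch starting at $b$ satisfies (8) given $\mathcal E_b$. Its length is at least $2m$, its first step is at most $2\eta_0$, and $t_n-t_b\ge t_n/2$. Lemma 5.4 gives
$$G_b:=\frac1m\sum_{i=b}^{b+m-1}\mathbb E\big[\|g_i\|^2\mid\mathcal E_b\big]\le\frac{512}{t_n^2}\,\mathbb E\big[\|Y_n\|^2+\|Y_b\|^2\mid\mathcal E_b\big]+512\beta.\tag{16}$$

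**Step 3: removing the conditioning.** For $i<m$, the event $\{B_i=\dots=B_{n-1}=0\}$ equals $\bigcup_{b\le i}\mathcal E_b$. It is independent of $g_i$ and has probability at least $1/2$. Therefore
$$G\le2\sum_{b<m}\mathbb P(\mathcal E_b)\,G_b.$$

We have $Y_0=0$. For $1\le b<m$, the vector $Y_b$ is $\mathcal F_{b-1}$-measurable, and $\pi_{b-1}\le1/m\le\rho_b$. Hence
$$\mathbb E\big[\|Y_b\|^2\mathbf 1_{\mathcal E_b}\big]\le\pi_{b-1}y_b^2\le\rho_bu_bt_n.$$
Substituting into (16) gives
$$G\le1024\Big(\frac{u_n+\sum_{b<n}\rho_bu_b}{t_n}+\beta\Big).$$
Lemma 5.3 completes the proof. ∎

## Appendix D Proof of Lemma 6.2

We arrange the possible iterates on straight *lanes*. The objective decreases at unit rate along each lane. A long step moves the iterate to a new lane without changing the objective. The directions of the lanes are chosen to keep different lanes far apart.

**Step 1: parameters.** Let $R=9^{-1/(\alpha-1)}\Lambda^q$. Since $q\ge2$, we have $R\ge\max\{\Lambda,4\}$ for large $\Lambda$. A sample of norm $R$ at time $k$ moves the iterate by $d_k=R\,a_k(R)$. Let $D\ge1$ be a constant depending only on $s$, to be fixed in Step 4.

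Choose $0<\tau_k<\min\{1/2,\gamma_k\}$. A sample of norm $\tau_k$ moves the iterate by $o_k=\eta_k\tau_k$. Take the $\tau_k$ small enough that $\sum_ko_k\le1$. By avoiding finitely many hyperplanes, we can also ensure that
$$\sum_k\iota_ko_k\ne\sum_k\iota_k'd_k\qquad\text{for all }\iota,\iota'\in\{-1,0,1\}^T\text{ with }\iota\ne0.\tag{17}$$

**Step 2: the tree of outcomes.** Each node has a time $k<T$, a position $x$, a value $F$ and a lane $\lambda$. Its prescribed gradient is $-v_\lambda$, where the unit vector $v_\lambda$ is chosen in Step 3. The root has $k=0$, $x=0$ and $F=0$. The oracle at a node acts as follows, and its outcomes define the children when $k<T-1$.

- If $d_k<D$, it returns $-Rv_\lambda$ with probability $\frac{1-\tau_k}{R-\tau_k}\le\frac1R$. The child lies in the same lane, at $x+d_kv_\lambda$, with value $F-d_k$.
- If $d_k\ge D$, it returns $-R\big(\frac12v_\lambda\pm\frac{\sqrt3}2e'\big)$ with a fair sign and total probability $\frac{1-\tau_k}{R/2-\tau_k}\le\frac2R$. Here $e'$ is a new basis vector belonging to this node. We call this move a *jump* of length $d_k$. The two children lie at $x+d_k\big(\frac12v_\lambda\pm\frac{\sqrt3}2e'\big)$ and keep the value $F$. Each starts its own new lane, whose parent is $\lambda$.
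- With the remaining probability, it returns $-\tau_kv_\lambda$. The child lies in the same lane, at $x+o_kv_\lambda$, with value $F-o_k$.

The mean of the sample is $-v_\lambda$. Its central $\alpha$-th moment is at most
$$1+\tfrac2R(2R)^\alpha\le9R^{\alpha-1}=\Lambda^\alpha.$$
The children are exactly the possible next iterates of the method.

**Step 3: directions.** Define nonnegative sequences $w$ and $w'$ by
$$\sum_jw_jz^j=(1-z)^{-(1-s)/2},\qquad\sum_jw_j'z^j=(1-z)^{-(1+s)/2}.$$
The usual estimates for binomial coefficients give $w_j\le C(j+1)^{-(1+s)/2}$ and $w_j'\le C(j+1)^{-(1-s)/2}$. The product of the two series is $(1-z)^{-1}$. Thus
$$w_0=1,\qquad\|w\|_2\le C,\qquad\sum_{j<n}(w_j')^2\le Cn^s,\qquad\sum_{i=0}^jw_i'w_{j-i}=1.\tag{18}$$

Give every lane $\lambda$ a new basis vector $e_\lambda$, orthogonal to all the vectors $e'$. Let $\lambda^{(j)}$ denote its $j$-th ancestor, with $\lambda^{(0)}=\lambda$. Set
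$$v_\lambda=Z_\lambda^{-1}\sum_jw_je_{\lambda^{(j)}},$$
where the sum runs back to the root lane and $Z_\lambda\in[1,\|w\|_2]$ normalizes the vector.

**Step 4: verifying (3).** Consider first two nodes in the same lane, at times $k\le k'$, and suppose that their positions agree. By (17), they made their moves of type $o_i$ at the same times. So their histories agree up to time $k$. Every later move has positive length, so $k=k'$ and the nodes coincide. Distinct nodes in one lane therefore have distinct positions. For them the left side of (3) is zero, so (3) holds.

Now let $(x,F)$ and $(x',F')$ be nodes in different lanes, and put $z=\|x-x'\|$. Let $\lambda_0$ be the last lane common to their paths from the root. After $\lambda_0$, the paths visit lanes $\lambda_1,\dots,\lambda_n$ and $\lambda_1',\dots,\lambda_{n'}'$ respectively, with $n+n'\ge1$.

The jumps into these lanes use distinct vectors $e'$, except that the first jumps on the two paths may use one vector with opposite signs. In either case,
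$$z^2\ge\tfrac34\sum_{\text{these jumps}}(\text{length})^2\ge\tfrac34D^2(n+n').\tag{19}$$

Let $l_j\ge0$ be the total coefficient of $v_{\lambda_j}$ along the path to $x$. It equals the distance travelled inside $\lambda_j$, plus half the length of the jump leaving $\lambda_j$ if there is one. Define $l_j'$ in the same way for $x'$. For $1\le i\le n$,
$$X_i:=\langle x-x',e_{\lambda_i}\rangle=\sum_{j=i}^n\frac{l_j}{Z_{\lambda_j}}w_{j-i}.$$
By (18),
$$\sum_{i=1}^nw_{i-1}'X_i=\sum_{j=1}^n\frac{l_j}{Z_{\lambda_j}}.$$
Cauchy–Schwarz and (19) now give
$$\sum_{j\ge1}l_j\le Cn^{s/2}z\le CD^{-s}z^p.$$
The same bound holds for $\sum_{j\ge1}l_j'$.

Projecting $x-x'$ onto the span of the vectors $e_\lambda$ shows that
$$|l_0-l_0'|\le z+\sum_{j\ge1}l_j+\sum_{j\ge1}l_j'.$$
Values change only through travel inside lanes. By (19), half the length of each of these jumps is at most $z$. Hence
$$|F-F'|\le|l_0-l_0'|+2z+\sum_{j\ge1}l_j+\sum_{j\ge1}l_j'.$$
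Inequality (19) also gives $z\le CD^{-s}z^p$. Altogether,
$$|F-F'|+z\le CD^{-s}z^p,$$
with $C$ independent of $D$. Fix $D$ so that $CD^{-s}<1/4$. The prescribed gradients are unit vectors, so (3) follows.

**Step 5: truncation.** Run the random walk on the tree up to time $T-1$. Its value $F$ never increases. Since $R\ge\Lambda$, we have $d_k/R=a_k(R)\le a_k(\Lambda)$. So the final value satisfies
$$\mathbb E[-F]\le\sum_ko_k+\sum_k\frac{\min\{d_k,D\}}R\le1+C\sum_k\bar a_k\le\frac\kappa4$$
when $c_1$ is small and $\kappa$ is large. By Markov's inequality, with probability at least $1/2$ the walk visits only nodes with $F\ge-\kappa/2$.

Apply Lemma 4.2 to the nodes with $F\ge-\kappa/2$. The resulting function satisfies
$$f(x_0)-\inf f\le\kappa/2+4^{1/s}+1\le\kappa.$$
Use the oracle of Step 2 at these nodes, and the exact gradient elsewhere. The method follows the random walk for as long as the walk stays among these nodes. Thus, with probability at least $1/2$, we have $\|\nabla f(x_k)\|=1$ for all $k<T$. ∎
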